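# A Short Proof of the Theorem on the Weights of the Projection Method for Reaching Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot model whose influence matrix $P$ has convergent powers, the orthogonal projection method produces a consensus that is a weighted sum of the initial opinions. Agaev and Chebotarev proved that when all agents are basic, the weights form the first row of the inverse of an auxiliary matrix, are positive, and have ratios expressed through spanning out-trees. We give a proof of this theorem that uses no determinants. It rests on a one-line observation: every left fixed vector of $P$ that lies in the region of convergence to consensus is a multiple of the weight vector. The same observation yields the nonsingularity of the auxiliary matrix and the extension to systems with nonbasic agents, whose weights are zero.

## 1. INTRODUCTION

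Linear averaging protocols are a standard model of coordination in multi-agent systems [1, 2]. In the model of DeGroot [3], the opinions of $n$ agents after $k$ steps form the vector $s(k)=P^ks(0)$, where $P$ is a row stochastic influence matrix. We assume that $P$ is *proper*, that is, the limit $P^\infty=\lim_{k\to\infty}P^k$ exists. The opinions then approach a common value exactly when $s(0)$ lies in the subspace

$$T_P=\{x\in\mathbb R^n:\ P^\infty x=a\mathbf 1\text{ for some }a\in\mathbb R\},\qquad \mathbf 1=(1,\dots,1)^{\rm T},$$

called the *region of convergence to consensus*.

For other initial vectors, Agaev and Chebotarev [4] proposed to start the iterations from $Ss(0)$, where $S$ is the orthogonal projection onto $T_P$. Every column of $S$ lies in $T_P$, so every column of $P^\infty S$ is a multiple of $\mathbf 1$. Hence

$$P^\infty S=\mathbf 1\alpha^{\rm T}\tag{1}$$

for a unique *weight vector* $\alpha$, and the consensus equals $\alpha^{\rm T}s(0)$. Since $S$ can have negative entries, even the signs of the weights are not apparent from (1).

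The main result of [4], its Theorem 3, determines $\alpha$. The proof given there first establishes the nonsingularity of an auxiliary matrix $Z$ and a factorization $S=XZ^{-1}$. It then finds the row sums of $Z^{-1}$ by cancelling minors. Finally, it evaluates all cofactors of the first column of $Z$ by means of column permutations, a count of signs, and the matrix tree theorem.

The method was later carried over to continuous time [5] and compared with other regularizations [6]; neither paper reproves the theorem. Agaev and Khomutov [7] characterize the method, for an arbitrary digraph, through the pseudoinverse of an auxiliary matrix (this description follows their abstract). The cofactor computation in [4] is the only earlier proof of the whole theorem known to us.

The proof below proceeds in the opposite order. We first obtain $\alpha$ directly from (1) and the symmetry of $S$. The assertions about $Z$, including its nonsingularity, then follow from the same identity. No result of [4–7] is used.

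Sections 2 and 3 contain the notation and the classical facts we need. The key lemma appears in Section 4 and the theorem in Section 5. Section 6 treats nonbasic agents, and Section 7 interprets the weights. Proofs not given in the text are in the Appendix.

## 2. BASIC NOTATION

We keep the terminology of [4]. The *communication digraph* $\Gamma$ has vertices $1,\dots,n$ and an arc $(j,i)$ of weight $p_{ij}$ for each $p_{ij}>0$. Its Kirchhoff matrix is $L=I-P$. A strong component that no arc enters from outside is a *basic bicomponent*. Its vertices (agents) are *basic* and form a *final class*.

Let there be $\nu$ final classes, of sizes $m_1,\dots,m_\nu$, and put $b=m_1+\dots+m_\nu$. Numbering the vertices class by class, with the nonbasic ones last, we have

$$P=\begin{pmatrix}P_{\mathfrak B}&0\\ B&D\end{pmatrix},\qquad P_{\mathfrak B}=\operatorname{diag}(P_1,\dots,P_\nu),\tag{2}$$

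where each $P_i$ is stochastic and irreducible. If all agents are basic, then $P=P_{\mathfrak B}$.

The weight of a subgraph is the product of its arc weights, the empty product being $1$. We write $t^i_l$ for the total weight of the spanning out-trees of the $i$th basic bicomponent rooted at its $l$th vertex, and $t^i=\sum_l t^i_l$.

A vector $y\in\mathbb R^n$ is called *invariant* if $y^{\rm T}P=y^{\rm T}$ or, equivalently, $y^{\rm T}L=0$. No sign or normalization condition is imposed. Such a vector also satisfies $y^{\rm T}P^\infty=y^{\rm T}$. An invariant probability vector is called *stationary*. Finally, $e_1=(1,0,\dots,0)^{\rm T}$, and $\|\cdot\|$ is the Euclidean norm.

## 3. USEFUL FACTS ON STOCHASTIC MATRICES

We use two textbook facts [8, Chapter 13].

**(A)** For the irreducible stochastic matrix $P_i$, the solutions of $y^{\rm T}P_i=y^{\rm T}$ are the multiples of a single positive probability vector $\pi^i$ (the Perron–Frobenius theorem).

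**(B)** The nonbasic block in (2) satisfies $D^k\to0$ as $k\to\infty$. In particular, $I-D$ is nonsingular.

Let $\tilde\pi^i\in\mathbb R^n$ be $\pi^i$ extended by zeros outside the $i$th final class. The vectors $\tilde\pi^1,\dots,\tilde\pi^\nu$ are invariant by (2). Their supports are disjoint, so they are pairwise orthogonal.

To express the answer in terms of trees, we also need the Markov chain tree theorem [9, Chapter 6]:

$$\pi^i_l=t^i_l/t^i,\qquad l=1,\dots,m_i.\tag{3}$$

It is used in [4] as well. For completeness, its classical counting proof is recalled at the end of the Appendix.

## 4. INVARIANT VECTORS IN THE REGION OF CONVERGENCE TO CONSENSUS

The first lemma says that the group reaches a consensus exactly when all final classes arrive at the same value (cf. [4, Remark 3]).

**Lemma 1.** *Let $P$ be proper. Then $x\in T_P$ if and only if $(\tilde\pi^1)^{\rm T}x=\dots=(\tilde\pi^\nu)^{\rm T}x$.*

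The second lemma replaces all the determinant calculations.

**Lemma 2.** *Let $P$ be proper. If $y\in T_P$ is invariant, then $y=(y^{\rm T}\mathbf 1)\,\alpha$.*

Indeed, $Sy=y$ and $S$ is symmetric, so (1) gives

$$y^{\rm T}=y^{\rm T}S=y^{\rm T}P^\infty S=(y^{\rm T}\mathbf 1)\,\alpha^{\rm T}.\tag{4}$$

## 5. THE WEIGHT VECTOR WHEN ALL AGENTS ARE BASIC

Put

$$\beta_i=\|\pi^i\|^{-2},\qquad \beta=\beta_1+\dots+\beta_\nu,$$

and $q^i=\tilde\pi^{i-1}-\tilde\pi^i$ for $i=2,\dots,\nu$.

Suppose that all agents are basic. As in [4], let $Z$ be obtained from $L$ by changing one column in each final class: the first column of the first class is replaced by $\mathbf 1$, and the first column of the $i$th class by $q^i$, $i=2,\dots,\nu$.

The following statement contains Theorem 3 of [4] together with its Lemma 1, which asserts the nonsingularity of $Z$.

**Theorem 1.** *Let $P$ be proper and let all agents be basic. Then*

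$$\alpha=\frac1\beta\sum_{i=1}^\nu\beta_i\tilde\pi^i.\tag{5}$$

*Moreover:*

1. *$Z$ is nonsingular, and the first row of $Z^{-1}$ is $\alpha^{\rm T}$.*

2. *The components of $\alpha$ are positive and sum to $1$. Every row of $Z^{-1}$ other than the first sums to $0$.*

3. *If $c(g)$ denotes the index of the class of vertex $g$, then for all $g,h=1,\dots,n$,*

$$\frac{\alpha_g}{\alpha_h}=\frac{\beta_{c(g)}\,\tilde\pi^{c(g)}_g}{\beta_{c(h)}\,\tilde\pi^{c(h)}_h},\qquad\text{and}\qquad \beta_i=\frac{(t^i)^2}{\sum_{l=1}^{m_i}(t^i_l)^2},\quad i=1,\dots,\nu.$$

The proof consists of two applications of Lemma 2, one to the vector $\sum_i\beta_i\tilde\pi^i$ and one to the solutions of $y^{\rm T}Z=ae_1^{\rm T}$.

**Example 1.** In Example 2 of [4],

$$P_1=\begin{pmatrix}0.7&0&0.3\\0.1&0.9&0\\0.4&0.2&0.4\end{pmatrix},\qquad P_2=\begin{pmatrix}0.7&0.3\\0.2&0.8\end{pmatrix}.$$

Here $\pi^1=(0.4,\,0.4,\,0.2)^{\rm T}$ and $\pi^2=(0.4,\,0.6)^{\rm T}$, so $\beta_1=25/9$ and $\beta_2=25/13$. By (5),

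$$\alpha=\tfrac{13}{22}\,\tilde\pi^1+\tfrac{9}{22}\,\tilde\pi^2=\tfrac1{110}\,(26,\,26,\,13,\,18,\,27)^{\rm T}.$$

This agrees with the vector found in [4] by matrix inversion.

**Remark 1.** The proof of nonsingularity in [4] uses the equalities $Lq^i=0$, which can fail. In Example 1, the first component of $Lq^2$ is $0.06$. What always holds is $(q^i)^{\rm T}L=0$. The nonsingularity of $Z$ is nevertheless true, and our proof of it is independent of that step.

## 6. WHAT CHANGES IN THE PRESENCE OF NONBASIC AGENTS?

Let $Z_{\mathfrak B}$ be the matrix of Section 5 constructed for $P_{\mathfrak B}$, and let $X_{\mathfrak B}$ be $Z_{\mathfrak B}$ with the columns $q^2,\dots,q^\nu$ replaced by zeros. For an arbitrary real $(n-b)\times b$ matrix $G$, put

$$X=\begin{pmatrix}X_{\mathfrak B}&0\\G&I-D\end{pmatrix},\qquad Z=\begin{pmatrix}Z_{\mathfrak B}&0\\G&I-D\end{pmatrix}.$$

If $b=n$, these are just $X_{\mathfrak B}$ and $Z_{\mathfrak B}$. The next theorem contains the extensions obtained in [4, Theorem 2 and Proposition 6].

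**Theorem 2.** *Let $P$ be any proper stochastic matrix.*

1. *Formula (5) holds. Thus $\alpha$ is the weight vector of $P_{\mathfrak B}$ followed by $n-b$ zeros.*

2. *For every $G$, the matrix $Z$ is nonsingular, the first row of $Z^{-1}$ is $\alpha^{\rm T}$, and $S=XZ^{-1}$.*

The factorization of $S$, from which the argument in [4] starts, is here a by-product that plays no part in finding $\alpha$.

## 7. ON THE INTERPRETATION OF THE REGULARIZED POWER LIMIT

In [4], the matrix $\mathbf 1\alpha^{\rm T}$ is called the *regularized power limit* of $P$. Formula (5) shows which stationary vector this regularization selects.

**Corollary 1.** *For a proper matrix $P$, the weight vector $\alpha$ is the unique stationary vector of least Euclidean norm.*

The coefficients in (5) are an instance of the classical inverse-variance weighting of statistics. If the initial opinions are uncorrelated and have unit variance, then the local consensus $(\tilde\pi^i)^{\rm T}s(0)$ has variance $1/\beta_i$. By the Cauchy–Schwarz inequality, $\beta_i\le m_i$, with equality exactly when $\pi^i$ is uniform. This accounts for the advantage of homogeneous classes noted in [4, 6].

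**Remark 2.** Our proofs use only three properties of $P^\infty$: it is stochastic, $P^\infty P=P^\infty$, and $y^{\rm T}P^\infty=y^{\rm T}$ for every invariant $y$. The Cesàro limit $\lim_{m\to\infty}m^{-1}\sum_{k=1}^mP^k$ of any stochastic matrix has all three. Hence the lemmas, theorems, and corollary remain true without properness, provided that $T_P$ and $\alpha$ are defined through the Cesàro limit. This extension of the definition was suggested in [4].

## 8. CONCLUSION

For a proper influence matrix, the theorem of Agaev and Chebotarev follows from identity (4). Applied to one explicit invariant vector, this identity gives the weights, their signs, and their ratios. Applied to the solutions of $y^{\rm T}Z=ae_1^{\rm T}$, it gives the nonsingularity of $Z$ and the first row of its inverse. Neither minors nor results on the rank and index of the Kirchhoff matrix are required.

## APPENDIX

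**Proof of Lemma 1.** If $P^\infty x=a\mathbf 1$, then $(\tilde\pi^i)^{\rm T}x=(\tilde\pi^i)^{\rm T}P^\infty x=a$ for every $i$.

Conversely, suppose that $(\tilde\pi^i)^{\rm T}x=a$ for every $i$, and let $y^{\rm T}$ be a row of $P^\infty$. Since $P^\infty P=P^\infty$, the vector $y$ is invariant. By (2), its nonbasic part $z$, if present, satisfies $z^{\rm T}D=z^{\rm T}$, so $z=0$ by (B). Then (A) gives $y=\sum_i\lambda_i\tilde\pi^i$, where $\sum_i\lambda_i=y^{\rm T}\mathbf 1=1$. Hence $y^{\rm T}x=a$, and $P^\infty x=a\mathbf 1$. $\square$

**Proof of Theorem 1.** *The weights.* The vector $w=\sum_i\beta_i\tilde\pi^i$ is invariant. Since the $\tilde\pi^i$ are pairwise orthogonal,

$$(\tilde\pi^i)^{\rm T}w=\beta_i\|\pi^i\|^2=1,\qquad i=1,\dots,\nu,$$

so $w\in T_P$ by Lemma 1. Lemma 2 gives $w=(w^{\rm T}\mathbf 1)\alpha=\beta\alpha$, which is (5). Thus the components $\alpha_g=\beta_{c(g)}\tilde\pi_g^{c(g)}/\beta$ are positive, sum to $1$, and have the stated ratios. Substituting (3) into $\beta_i=\|\pi^i\|^{-2}$ gives the expression through trees.

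*The matrix $Z$.* Suppose that $y^{\rm T}Z=ae_1^{\rm T}$ for some $y\in\mathbb R^n$ and $a\in\mathbb R$. We read this equation column by column.

- The first column gives $y^{\rm T}\mathbf 1=a$.
- The columns $q^i$ give $(\tilde\pi^{i-1})^{\rm T}y=(\tilde\pi^i)^{\rm T}y$ for $i=2,\dots,\nu$. So $y\in T_P$ by Lemma 1.
- The other columns show that $y$ is orthogonal to all columns of $L$ except possibly one in each class. The columns of $L$ in any one class sum to zero, because $L$ is block diagonal with zero row sums. Hence $y^{\rm T}L=0$, that is, $y$ is invariant.

By Lemma 2, $y=a\alpha$. The case $a=0$ shows that $Z$ is nonsingular. The case $a=1$ then shows that $e_1^{\rm T}Z^{-1}=\alpha^{\rm T}$. Finally, $Ze_1=\mathbf 1$ gives $Z^{-1}\mathbf 1=e_1$, which is the assertion on row sums. $\square$

**Proof of Theorem 2.** 1. The derivation of (5) above did not use the absence of nonbasic agents. Comparing (5) for $P$ and for $P_{\mathfrak B}$ gives $\alpha^{\rm T}=(\alpha_{\mathfrak B}^{\rm T}\;\;0)$, where $\alpha_{\mathfrak B}$ is the weight vector of $P_{\mathfrak B}$.

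2\. The matrix $Z$ is block triangular, and its diagonal blocks are nonsingular by Theorem 1 and (B). So $Z$ is nonsingular. By item 1 and Theorem 1, $\alpha^{\rm T}Z=(\alpha_{\mathfrak B}^{\rm T}Z_{\mathfrak B}\;\;0)=e_1^{\rm T}$, so $\alpha^{\rm T}$ is the first row of $Z^{-1}$.

Each $\tilde\pi^i$ is an invariant probability vector that vanishes on the nonbasic vertices. Therefore $(\tilde\pi^i)^{\rm T}X=e_1^{\rm T}$ for every $i$, and the columns of $X$ lie in $T_P$ by Lemma 1. The nonzero columns of $Z-X$ are the vectors $q^i$, which are orthogonal to $T_P$ by the same lemma. Hence $SZ=SX+S(Z-X)=X$. $\square$

**Proof of Corollary 1.** The vector $\alpha=w/\beta$ is stationary and lies in $T_P$, say $P^\infty\alpha=a\mathbf 1$. Every stationary vector $p$ satisfies $p^{\rm T}\alpha=p^{\rm T}P^\infty\alpha=a$. This applies to $p=\alpha$ as well, so $(p-\alpha)^{\rm T}\alpha=0$. Consequently, $\|p\|^2=\|\alpha\|^2+\|p-\alpha\|^2$. $\square$

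**Proof of (3)** (the classical argument, see [9]). Work inside one basic bicomponent, omit its index, and fix a vertex $l$. Consider the spanning subgraphs in which every vertex has exactly one incoming arc and whose only circuit, possibly a loop, passes through $l$.

Each such subgraph is obtained in exactly one way by adding an arc entering $l$ to a spanning out-tree rooted at $l$. So their total weight is $t_l\sum_jp_{lj}=t_l$. Each is also obtained in exactly one way by adding the arc $(l,j)$ to a spanning out-tree rooted at some vertex $j$, namely the successor of $l$ on the circuit. So their total weight is also $\sum_jt_jp_{jl}$.

Thus $t_l=\sum_jt_jp_{jl}$ for every $l$. The numbers $t_l$ are positive by strong connectivity, and (3) follows from (A). $\square$

## REFERENCES

1. Olfati-Saber, R., Fax, J.A., and Murray, R.M., Consensus and Cooperation in Networked Multi-Agent Systems, *Proc. IEEE*, 2007, vol. 95, no. 1, pp. 215–233.
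2. Mesbahi, M. and Egerstedt, M., *Graph Theoretic Methods in Multiagent Networks*, Princeton: Princeton Univ. Press, 2010.
3. DeGroot, M.H., Reaching a Consensus, *J. Amer. Statist. Assoc.*, 1974, vol. 69, no. 345, pp. 118–121.
4. Agaev, R.P. and Chebotarev, P.Yu., The Projection Method for Reaching Consensus and the Regularized Power Limit of a Stochastic Matrix, *Autom. Remote Control*, 2011, vol. 72, no. 12, pp. 2458–2476; arXiv:1109.3948.
5. Agaev, R.P. and Chebotarev, P.Yu., The Projection Method for Continuous-Time Consensus Seeking, *Autom. Remote Control*, 2015, vol. 76, no. 8, pp. 1436–1445; arXiv:1507.04177.
6. Agaev, R.P. and Chebotarev, P.Yu., Models of Latent Consensus, *Avtomat. i Telemekh.*, 2017, no. 1, pp. 106–120; arXiv:1612.05201.
7. Agaev, R.P. and Khomutov, D.K., On the Properties of Orthogonal Projection Method for Reaching Consensus, *Avtomat. i Telemekh.*, 2023, no. 5, pp. 3–20.
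8. Gantmacher, F.R., *The Theory of Matrices*, New York: Chelsea, 1959.
9. Freidlin, M.I. and Wentzell, A.D., *Random Perturbations of Dynamical Systems*, New York: Springer, 1984.
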